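# ESTIMATING A CONCAVE DISTRIBUTION FUNCTION UNDER VANISHING NOISE: FROM CHERNOFF'S DISTRIBUTION TO GROENEBOOM'S

Claude

*Autonomous unpublished manuscript*

We study the maximum likelihood estimator of a concave distribution function from data with additive noise of known scale $\sigma_n=O((\log n)^{-8})$. The noise density is known, decreasing and sufficiently regular on $[0,\infty)$, and has an exponential tail. At a point where the underlying density has a continuous, negative derivative, we derive the asymptotic distribution of the estimator and its derivative, and find two thresholds. For the density, the limit changes at $\sigma_n\asymp n^{-1/3}$ from Chernoff's distribution to the Groeneboom distribution of convex estimation. It passes through a continuous family of laws defined by a random obstacle problem. The distribution function is estimated as accurately as from noiseless data as long as $\sigma_n=o(n^{-1/8})$. At that threshold an independent Groeneboom term is added to the normal limit. A local minimax bound shows that neither threshold can be improved.

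**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from a concave distribution function $F_0$ on $[0,\infty)$ with density $f_0$. Let $\varepsilon_1,\dots,\varepsilon_n$ be an independent sample from a known decreasing density $k$ on $[0,\infty)$. We observe $Z_i=X_i+\sigma\varepsilon_i$, where $\sigma$ is known. The observations have density $g_0=k_\sigma*f_0$, with $k_\sigma(x)=k(x/\sigma)/\sigma$. Our subject is the maximum likelihood (ML) estimator $\hat F_n$ over all concave distribution functions, and its derivative $\hat f_n$.

For $\sigma=0$ this is the estimator of Grenander (1956). Then $\hat f_n(x_0)$ converges at rate $n^{-1/3}$, with Chernoff's distribution in the limit [Prakasa Rao (1969)]. For fixed $\sigma>0$, Jongbloed and van der Meulen (2009) characterized the ML estimator and proved its consistency. For a least squares estimator they obtained the rates $n^{-2/5}$ for $F_0(x_0)$ and $n^{-1/5}$ for $f_0(x_0)$. Their limit is the *Groeneboom distribution*, which comes from the estimation of convex functions [Groeneboom, Jongbloed and Wellner (2001a, 2001b)]. They conjectured the same behavior for the ML estimator.

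The two basic limit laws of shape-constrained estimation thus occur at the two ends of a single model. We ask how one turns into the other. How much noise does it take, and what lies in between? We let $\sigma=\sigma_n$ tend to zero. Under Assumptions 2.1 and 2.2 below, which include $f_0'(x_0)<0$ and $\sigma_n=O((\log n)^{-8})$, the answer is as follows.

| Noise level | Rate and limit for $\hat f_n(x_0)$ | Rate and limit for $\hat F_n(x_0)$ |
|---|---|---|
| $\sigma_n\ll n^{-1/3}$ | $n^{-1/3}$, Chernoff | $n^{-1/2}$, normal |
| $\sigma_n\sim cn^{-1/3}$ | $n^{-1/3}$, interpolating law | $n^{-1/2}$, normal |
| $n^{-1/3}\ll\sigma_n\ll n^{-1/8}$ | $(\sigma_n^2/n)^{1/5}$, Groeneboom | $n^{-1/2}$, normal |
| $\sigma_n\sim cn^{-1/8}$ | $n^{-1/4}$, Groeneboom | $n^{-1/2}$, normal plus Groeneboom |
| $\sigma_n\gg n^{-1/8}$ | $(\sigma_n^2/n)^{1/5}$, Groeneboom | $(\sigma_n^2/n)^{2/5}$, Groeneboom |

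In the first three rows, $\hat F_n(x_0)$ is asymptotically equivalent to the empirical distribution function of the unobserved $X_i$'s at $x_0$. In the last row the limit has exactly the form that the conjecture predicts. We do not treat fixed $\sigma$, so the conjecture itself is not settled here.

Deconvolution with vanishing noise was studied for kernel estimators by Fan (1992), Delaigle (2008) and Gugushvili and van Es (2008). Durot and Mukherjee (2024) give minimax Wasserstein rates for supersmooth noise. Xiong, Ju and Rao (2026) bound the Wasserstein error of the unconstrained ML estimator under Laplace noise of varying scale. For concave $F_0$, Benjrada, Durot and Lando (2026) obtain a $\sqrt n$ limit for a concave majorant estimator, under fixed noise that is rougher than ours. Transitions between Chernoff's distribution and other laws appear in Tang, Banerjee and Kosorok (2012) and Kieffer and Rohde (2025). We know of no earlier transition from the monotone to the convex limit, and of no pointwise limit theorem for the present ML estimator with positive noise.

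The likelihood equations are nonlocal, and we have no max–min formula for their solution. We therefore work with the Lagrange multiplier of the concavity constraint. In the limit it solves an obstacle problem, of second order at one end and of fourth order at the other. One weighted energy estimate gives uniqueness at all noise levels. The same estimate yields the rate of convergence, by the blow-up method of elliptic regularity theory [Gidas and Spruck (1981), Simon (1997)].

Section 2 introduces the estimator and the limit problem. Section 3 gives a preliminary consistency result, and Section 4 the lower bound. The asymptotic distribution is derived in Section 5. The rescaling arguments are in the Appendix.

**2. The estimator and its limit problem: definition and properties.** The following assumptions are in force throughout.

ASSUMPTION 2.1. The density $k$ vanishes on $(-\infty,0)$, $k(0)=1$, and $k(x)=\int_x^\infty\kappa(y)\,dy$ for $x\ge0$. The function $\kappa\ge0$, extended by zero to $(-\infty,0)$, has bounded variation, and $\int e^{\beta x}|d\kappa(x)|<\infty$ for some $\beta>0$.

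The condition $k(0)=1$ only fixes the scale. Exponential, triangular and half-normal noise are covered, but uniform noise is not. Note that $\kappa$ is a probability density, and that $k$ and $\kappa$ are $O(e^{-\beta x})$.

ASSUMPTION 2.2. The density $f_0$ is continuously differentiable near $x_0>0$, with $a:=-f_0'(x_0)>0$. Moreover, $0<\sigma_n=O((\log n)^{-8})$.

We write $\varphi=f_0(x_0)$, which is positive, and usually drop the index $n$. Put $A(\ell)=\ell^2/(\ell+\sigma)$, so that
$$sA(\ell)\le A(s\ell)\le s^2A(\ell),\qquad s\ge1. \tag{1}$$
A perturbation of $f_0$ of height and width $\ell$ changes $g_0$ by about $A(\ell)$. The local scale $h=h_n$ is defined by
$$na^2hA(h)^2=\varphi,\qquad\text{so that}\qquad h\asymp\max\{n^{-1/3},(\sigma^2/n)^{1/5}\}. \tag{2}$$

2.1. *Maximum likelihood.* Let $\mathbb G_n$ be the empirical distribution function of the $Z_i$'s, and let $K_\sigma$ be the distribution function of $k_\sigma$. By Theorem 2.1 of Jongbloed and van der Meulen (2009), the maximizer $\hat F$ of $\int\log(k_\sigma*dF)\,d\mathbb G_n$ can be taken piecewise linear, with bend points among the observations. We use this version. Let $\hat f$ be its left derivative and $\hat g=k_\sigma*\hat f$. Let $\hat G$ and $G_0$ be the primitives of $\hat g$ and $g_0$. On $(0,\infty)$ define
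$$dm=\frac{d\mathbb G_n}{\hat g},\qquad d\nu=dm-dz,\qquad \hat D(\theta)=\theta-\int\{K_\sigma(z)-K_\sigma(z-\theta)\}\,dm(z).$$
Their Theorem 2.3 states that
$$\hat D\ge0,\qquad \hat D(\tau)=0\ \text{ at every bend point }\tau. \tag{3}$$
Clearly $\hat D(0)=0$, $\hat D(\theta)\le\theta$, and
$$\hat D'(\theta)=-\int k_\sigma(z-\theta)\,d\nu(z)\qquad\text{a.e.} \tag{4}$$

2.2. *Inverting the kernel.* The measure in the next lemma is the second derivative on $(0,\infty)$ of the reciprocal kernel of van Es, Jongbloed and van Zuijlen (1998), together with an atom at zero. We need its exponential decay.

LEMMA 2.3. *There is a finite signed measure $\rho$ on $[0,\infty)$, of total mass one, such that $\rho*k=\kappa$ and $\int e^{\beta'x}\,d|\rho|(x)<\infty$ for some $\beta'>0$.*

PROOF. Let $\mathcal L$ denote the Laplace transform, and put $q=k-\kappa$. Since $s\mathcal Lk=1-\mathcal L\kappa$, we have $1+\mathcal Lq=(1+s)\mathcal Lk$. This function has no zero in $\operatorname{Re}s\ge0$, because $\mathcal Lk(0)=1$ and $|\mathcal L\kappa(s)|<1$ there for $s\ne0$. It tends to one as $|s|\to\infty$ in $\operatorname{Re}s\ge-\beta/2$. Hence it has no zero in some half-plane $\operatorname{Re}s\ge-\beta'$, with $0<\beta'<\beta/2$.

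The Paley–Wiener theorem says that an integrable kernel $q$ on $[0,\infty)$ has an integrable resolvent if $1+\mathcal Lq\neq0$ on $\operatorname{Re}s\ge0$ [Gripenberg, Londen and Staffans (1990), Chapter 2, Theorem 4.1]. Applied to $e^{\beta'x}q(x)$, it gives a function $p$ with $\int e^{\beta'x}|p|\,dx<\infty$ and $(1+\mathcal Lq)(1+\mathcal Lp)=1$. Put $\pi=\kappa\,dx+d\kappa$ and $\rho=\pi+\pi*p$. Then $\mathcal L\rho=\mathcal L\kappa/\mathcal Lk$, as required. □

For $0\le\lambda<\infty$ write
$$\rho_\lambda*v(t)=\int v(t-\lambda s)\,d\rho(s),\qquad \check\rho_\lambda*v(t)=\int v(t+\lambda s)\,d\rho(s),$$
and similarly for $k$ and $\kappa$. With $\alpha=\lambda/(1+\lambda)$, define
$$T_\lambda v=(1+\lambda)k_\lambda*v,\qquad S_\lambda v=\alpha v'+(1-\alpha)\rho_\lambda*v.$$
Their adjoints are $T_\lambda^*v=(1+\lambda)\check k_\lambda*v$ and $S_\lambda^*v=-\alpha v'+(1-\alpha)\check\rho_\lambda*v$. Since $\lambda(k_\lambda*v)'=v-\kappa_\lambda*v$, Lemma 2.3 shows that $S_\lambda$ and $T_\lambda$ are mutually inverse on tempered distributions. The same holds for the adjoints. The operator $S_0$ is the identity. For $\lambda=\infty$ we set $\alpha=1$ and $S_\infty v=v'=-S^*_\infty v$.

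2.3. *The limit problem.*

DEFINITION 2.4. Let $\lambda\in[0,\infty]$ and let $W$ be a continuous function on $\mathbb R$. A solution of $P(\lambda,W)$ is a triple $(u,w,D)$ of functions bounded by a multiple of $(1+|t|)^{1/4}$, such that, in the sense of distributions,
$$u=S_\lambda w,\qquad w=W'+S_\lambda^*D', \tag{5}$$
$$\mu:=dt-du\ge0,\qquad D\ge0,\qquad \int D\,d\mu=0. \tag{6}$$
Here $u$ is left-continuous and $D$ is continuous. The function $w$ is continuous if $\lambda>0$, and equals $u$ if $\lambda=0$.

For finite $\lambda$, these are the optimality conditions for fitting $T_\lambda u$ to $W'$ by least squares, subject to $u(t)-t$ being decreasing. The functions $u$ and $w$ will describe the errors in $\hat f$ and $\hat g$.

THEOREM 2.5. *The problem $P(\lambda,W)$ has at most one solution. In particular, the only solution of $P(\lambda,0)$ is $(0,0,0)$.*

PROOF. Let $(v,z,E)$ be the difference of two solutions $(u_i,w_i,D_i)$, and write $S=S_\lambda$. Then $v=Sz$ and $S^*E=c+\int_0^tz$.

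Suppose $\alpha>0$. The second equation shows that $E$ is $C^1$, and that the oscillation of $E'$ on $[t,t+1]$ is $O((1+|t|)^{1/4})$. The mean of $E'$ on this interval obeys the same bound, and hence so does $E'$. It follows that $E$ is $C^2$, that $z$ is locally Lipschitz, and that $E''$ and $z'$ obey this bound too. If $\alpha=0$, then simply $E'=z=v$.

Let $\chi(t)=1/\cosh(t/R)$ with $R$ large. By (6),
$$\int\chi E\,d(\mu_1-\mu_2)=-\int\chi D_2\,d\mu_1-\int\chi D_1\,d\mu_2\le0.$$
Since $\mu_1-\mu_2=-dv$, integration by parts turns the left side into $\int(\chi E)'Sz\,dt=\int z\,S^*(\chi E)'\,dt$. Now $S^*(\chi E)'=\chi z+B$, where
$$B(t)=-\alpha(2\chi'E'+\chi''E)(t)+(1-\alpha)\int\big[(\chi'E)(t+\lambda s)+\{\chi(t+\lambda s)-\chi(t)\}E'(t+\lambda s)\big]\,d\rho(s).$$
The integral is absent if $\lambda=\infty$. We have $|\chi'|\le\chi/R$, $|\chi''|\le\chi/R^2$ and $\chi(t+s)\le\chi(t)e^{|s|/R}$. Lemma 2.3 therefore gives $|B(t)|\le CR^{-1}\chi(t)(1+|t|)^{1/4}$.

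Thus $\int\chi z^2\le\int|Bz|$, and by the Cauchy–Schwarz inequality
$$\int\chi z^2\le\int B^2/\chi\le CR^{-1/2}.$$
Letting $R\to\infty$ gives $z=0$, so $v=0$ and $S^*E'=0$. Hence $E$ is constant: apply $T_\lambda^*$ if $\lambda<\infty$, and use $E''=0$ with the growth bound if $\lambda=\infty$. Both $D_i$ vanish on the support of $\mu_1=\mu_2$, which is nonempty because $u_1$ grows sublinearly. So $E=0$. □

**3. Consistency of the estimator.** Fix intervals $I_j=[x_0-jd,x_0+jd]$, with $d$ so small that $I_4\subset(x_0/2,\infty)$ and that on $I_4$ the density $f_0$ is $C^1$, with $f_0\ge\varphi/2$ and $f_0'\le-a/2$. Put $I=I_1$ and
$$\delta=1/\log n,\qquad r=\delta^2,\qquad\gamma=\delta^3,\qquad L=\delta^6.$$
A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. Since $\sigma=O(\delta^8)$, the quantity $\sigma^{-p}e^{-cL/\sigma}$ is negligible for all $p,c>0$. Every decreasing density $f$ satisfies
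$$f(z)K_\sigma(z)\le k_\sigma*f(z)\le f(z-L)+k_\sigma(L),\qquad z>L. \tag{7}$$

For each cell $[x_0+jh,x_0+(j+1)h]$ meeting $I$, let $\omega_j$ be the oscillation of $(\mathbb G_n-G_0)/(ahA(h))$ on that cell. Define
$$R_n=\sqrt n\,\|\mathbb G_n-G_0\|_\infty+\max_j\,\omega_j(1+|j|)^{-1/32}.$$

LEMMA 3.1. *$R_n=O_P(1)$.*

PROOF. By (7), each cell has probability $O(h)$, and by (2), $nahA(h)=\sqrt{\varphi nh}\to\infty$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on the number of observations in a cell, and the binomial moment bounds to that number. This gives $\mathrm E\,\omega_j^{64}\le C$. Hence $\sum_j\omega_j^{64}(1+|j|)^{-2}$ has bounded expectation. The first term of $R_n$ is tight by the same inequality. □

We call a deterministic sequence of samples *regular* if $\sup_nR_n<\infty$. The sample sizes may run through a subsequence. Statements about such sequences are meant for large $n$, and constants may depend on the sequence. A crude rate is enough to start the analysis.

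THEOREM 3.2. *Along a regular sequence, $|\hat f-f_0|+|\hat g-g_0|\le C\gamma$ and $\hat D\le C\gamma^2$ on $I$. The total variation of $\hat g$ on any interval $J\subset I$ is at most $C(|J|+\gamma)$.*

PROOF. From $\hat D(z)\ge0$ and $K_\sigma(x_0/2)\ge1/2$ we get
$$m([x_0/2,z])\le2z,\qquad z\ge x_0/2. \tag{8}$$

Let $x\in I_3$. For a lower bound on $\hat f(x)$, put $\theta=x+\gamma$. Let $\tau$ be the last bend point strictly before $x$, or zero if there is none. On $(\tau+L,\theta]$, (7) gives $\hat g\le\hat f(x)+k_\sigma(L)$ and $g_0\ge f_0(\theta)K_\sigma(L)$. Since $\hat D(\theta)\ge\hat D(\tau)$,
$$\theta-\tau\ge K_\sigma(L)\,m((\tau+L,\theta])\ge K_\sigma(L)\,\frac{(\theta-\tau-L)f_0(\theta)K_\sigma(L)-Cn^{-1/2}}{\hat f(x)+k_\sigma(L)}.$$
As $\theta-\tau\ge\gamma$ and $L=\gamma^2$, this gives $\hat f(x)\ge f_0(x)-C\gamma$.

For an upper bound, put $\theta=x-\gamma$, and let $\tau$ be the first bend point in $[x,\infty)$. It exists because $\hat f(x)>0$. With $\psi(z)=K_\sigma(z-\theta)-K_\sigma(z-\tau)$, (3) gives $\tau-\theta\le\int\psi\,dm$. By (8), the part of this integral over $z>\tau+L$ is at most $1+\tau$ times a negligible factor. Also $1+\tau\le C(\tau-\theta)/\gamma$. Since $\hat f(x)\psi\le\hat g$ everywhere, we obtain, with $\eta$ negligible,
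$$(1-\eta)(\tau-\theta)\hat f(x)\le\mathbb G_n((\theta,\tau+L])\le(\tau-\theta+L)\{f_0(\theta-L)+k_\sigma(L)\}+Cn^{-1/2}.$$
Hence $\hat f(x)\le f_0(x)+C\gamma$.

By (7), both $\hat g$ and $g_0$ are now $f_0+O(\gamma)$ on $I_2$. The function $\int_0^Lk_\sigma(s)\hat f(z-s)\,ds$ is decreasing in $z$. It differs from $\hat g(z)$ by $\int_0^{z-L}k_\sigma(z-x)\hat f(x)\,dx$, which is negligible on $I_2$ together with its derivative. This proves the variation bound.

Finally, since $f_0'\le-a/2$, each $x\in I$ is within $C\gamma$ of a bend point $\tau$. Each interval $J\subset I_2$ of length $O(\gamma)$ satisfies $m(J)=|J|(1+O(\gamma))+O(n^{-1/2})$, so $|\nu(J)|\le C\gamma^2$. By (3) and (4), $\hat D(x)$ is bounded by the $k_\sigma(s)\,ds$-average of $|\nu(J_s)|$, where $J_s$ is the interval between $\tau+s$ and $x+s$. The range $s\le L$ contributes $O(\gamma^2)$, and the rest is negligible by (8). □

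**4. Asymptotic lower bound on local minimax risk.** A two-point argument shows that the scale $h$ is intrinsic to the problem.

THEOREM 4.1. *There are $c>0$ and decreasing densities $f_{1,n}$, equal to $f_0$ outside $(x_0-h,x_0+h)$, such that for all large $n$ and every estimator $t_n$,*
$$\max_{f\in\{f_0,f_{1,n}\}}P_f\big(|t_n-f(x_0)|\ge ch/2\big)\ge\tfrac14,\qquad \max_{f\in\{f_0,f_{1,n}\}}P_f\big(|t_n-F(x_0)|\ge ch^2/2\big)\ge\tfrac14 .$$
*Here $F$ is the distribution function of $f$.*

PROOF. Take a smooth $\psi$ with compact support in $(-1,1)$ and $\psi(0)=\psi'(0)=1$. Put $F_{1,n}(x)=F_0(x)+ch^2\psi((x-x_0)/h)$. This is a concave distribution function if $c\|\psi''\|_\infty<a/2$. With $V=F_{1,n}-F_0$, the difference between the sampling densities is
$$g_{1,n}-g_0=k_\sigma*V'=\sigma^{-1}(V-\kappa_\sigma*V).$$
Its squared $L_2$ norm is at most $Cc^2\min(h^3,h^5/\sigma^2)$, which is $O(c^2/n)$ by (2). On $I$ we have $g_0\ge\varphi/4$, and outside $I$ the difference has negligible $L_1$ norm. So the squared Hellinger distance is at most $Cc^2/n+o(1/n)$. For small $c$, the laws of the two samples are then within total variation distance $1/2$. The two values of $f(x_0)$ differ by $ch$, and those of $F(x_0)$ by $ch^2$. □

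By (2), the rate $n^{-1/3}$ for the density is thus impossible, in the local minimax sense, when $n^{1/3}\sigma_n\to\infty$. The rate $n^{-1/2}$ for the distribution function is impossible when $n^{1/8}\sigma_n\to\infty$.

**5. Asymptotic distribution theory for the ML estimator.** From now on, $W$ is standard two-sided Brownian motion, and $\xi$ is an independent centered normal variable with variance $F_0(x_0)(1-F_0(x_0))$.

THEOREM 5.1. *Let Assumption 2.1 hold.*

(i) *For each $\lambda\in[0,\infty]$, the problem $P(\lambda,W)$ almost surely has a unique solution $(u_\lambda,w_\lambda,D_\lambda)$. This process is stationary, and $u_\lambda$ is almost surely continuous at zero.*

(ii) *If Assumption 2.2 also holds and $\sigma_n/h_n\to\lambda\in[0,\infty]$, then*
$$\left(\frac{(\hat f_n-f_0)(x_0)}{ah_n},\ \frac{(\hat g_n-g_0)(x_0)}{aA(h_n)},\ \sqrt n(\mathbb G_n-G_0)(x_0)\right)\xrightarrow{d}\big(u_\lambda(0),w_\lambda(0),\xi\big), \tag{9}$$
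*and*
$$(\hat F_n-F_0)(x_0)=(\mathbb G_n-G_0)(x_0)+\sigma_n(\hat g_n-g_0)(x_0)+o_P(n^{-1/2}+h_n^2). \tag{10}$$

PROOF. Every $\lambda\in[0,\infty]$ arises from some $f_0$ and $\sigma_n$ as in (ii), so we prove both parts together. Put
$$W_n(t)=\frac{(\mathbb G_n-G_0)(x_0+ht)-(\mathbb G_n-G_0)(x_0)}{ahA(h)},\qquad \xi_n=\sqrt n(\mathbb G_n-G_0)(x_0).$$
By (2) and (7), $\operatorname{Var}W_n(t)\to|t|$ and $\operatorname{Cov}(W_n(t),\xi_n)=O(h^{1/2})$. Since $nh\to\infty$, the usual invariance principle for local empirical processes gives $(W_n,\xi_n)\to(W,\xi)$ in distribution, in the topology of locally uniform convergence.

By Lemma 3.1, every subsequence has a further subsequence along which $(W_n,\xi_n,R_n)$ converges in distribution. It suffices to work along the latter. Take a Skorokhod representation, and draw each sample from its conditional law given this triple. Then, almost surely, the samples form a regular sequence, $\xi_n\to\xi$, and $W_n\to W$ locally uniformly.

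Consider the rescaled processes $(u_n,w_n,D_n)$ of the Appendix, with center $x_0$ and scale $h$. By Lemmas A.3 and A.2, every subsequence has a further subsequence converging to a solution of $P(\lambda,W)$. By Theorem 2.5, there is exactly one solution and the whole sequence converges to it. The samples can be generated from $W$ and an independent uniform variable, so by Fubini's theorem the solution is a measurable function of $W$.

A shift of the solution solves the problem with shifted $W$. Uniqueness therefore implies stationarity. As $u_\lambda$ has at most countably many jumps, it is almost surely continuous at zero. This proves (i) and (9).

We turn to (10). Inverting the relation $G=k_\sigma*F$ gives $F=\sigma g+\rho_\sigma*G$. With $\Delta=\hat G-\mathbb G_n$, it follows that
$$\hat F-F_0=\sigma(\hat g-g_0)+\rho_\sigma*(\mathbb G_n-G_0)+\rho_\sigma*\Delta.$$
At $x_0$, the middle term differs from $(\mathbb G_n-G_0)(x_0)$ by a variable whose absolute mean is at most
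$$n^{-1/2}\int G_0((x_0-\sigma s,x_0])^{1/2}\,d|\rho|(s)=o(n^{-1/2}).$$
Put $\eta_n=hA(h)(1+\sigma/h)^{1/4}=h^2(1+\sigma/h)^{-3/4}$. This is $o(h^2)$ if $\lambda=\infty$, and $O(n^{-2/3})$ otherwise. It remains to show that $\rho_\sigma*\Delta(x_0)=O(\eta_n)$ along a regular sequence.

By Lemma A.1, the $\nu$-measure of the interval between $x_0$ and $x_0+\sigma s$ is at most $C\eta_n(1+|s|)^{1/4}$ in absolute value, for $|\sigma s|\le L$. We have $d\Delta=-\hat g\,d\nu$, and $\hat g$ is bounded and of bounded variation on $I$. Integration by parts gives the same bound for $\Delta(x_0+\sigma s)-\Delta(x_0)$. Since $|\Delta|\le1$ and $\rho$ has mass one,
$$\rho_\sigma*\Delta(x_0)=\Delta(x_0)+O(\eta_n).$$

To bound $\Delta(x_0)$, let $g^-(z)=\int_0^{x_0}k_\sigma(z-x)\hat f(x)\,dx$. This equals $\hat g(z)$ for $z\le x_0$. By (4), integration by parts and (3),
$$\int g^-\,d\nu=-\int_0^{x_0}\hat f\hat D'\,dx=-\hat f(x_0)\hat D(x_0).$$
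Therefore
$$\Delta(x_0)=\hat f(x_0)\hat D(x_0)+\int_{(x_0,\infty)}g^-\,d\nu.$$
The first term is $O(A(h)^2)=O(\eta_n)$ by Lemma A.1. For the second, $\hat f(x)\le1/x$ and $\int\hat f=1$ give $|(g^-)'(x_0+\sigma s)|\le C\sigma^{-1}e^{-\beta s}$ for $s>0$. Integrate by parts, using the bound on $\nu$ above for $\sigma s\le L$ and (8) beyond. The result is $O(\eta_n)$. □

To identify the two ends of the family, let $\mathbb Z=\arg\max_t\{W(t)-t^2\}$, which has Chernoff's distribution. Let $H$ be the invelope of $Y(t)=\int_0^tW(s)\,ds+t^4$. By Theorem 2.1 of Groeneboom, Jongbloed and Wellner (2001a), this is the almost surely unique process $H\ge Y$ that has a convex second derivative, is three times differentiable at zero, and satisfies $\int(H-Y)\,dH'''=0$.

PROPOSITION 5.2. *The law of $(u_\lambda(0),w_\lambda(0))$ is weakly continuous in $\lambda\in[0,\infty]$. For $\lambda=0$, $u_\lambda(0)$ is distributed as $2^{2/3}\mathbb Z$. For $\lambda=\infty$,*
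$$(u_\infty(0),w_\infty(0))\overset d=-\big(24^{-3/5}H'''(0),\ 24^{-1/5}H''(0)\big).$$

PROOF. Let $\lambda=0$. By (5) and (6), $W(t)-t^2/2+D(t)$ is a concave majorant of $W(t)-t^2/2$ with slope $u(t)-t$. It touches $W(t)-t^2/2$ on the support of $\mu$, which is unbounded in both directions. So it is the least concave majorant. Its slope at zero is distributed as $\arg\max_t\{W(t)-t^2/2\}$, that is, as $2^{2/3}\mathbb Z$.

Let $\lambda=\infty$. Put $Y_1(t)=-\int_0^tW+t^4/24$ and $H_1=Y_1+D$. Then $H_1''=t^2/2-w$ and $H_1'''=t-u$. With $b=24^{2/5}$, the process $b^{-3/2}Y_1(b\,\cdot)$ is distributed as $Y$. By (6) and Theorem 5.1(i), its invelope is $b^{-3/2}H_1(b\,\cdot)$. This gives the stated law.

For continuity, let $\lambda_j\to\lambda$. For each $j$, choose noise levels $\sigma_n\le n^{-1/4}$ with $\sigma_n/h_n\to\lambda_j$. Then choose $n_1<n_2<\cdots$ such that, at $n=n_j$, the law in (9) is within Prokhorov distance $1/j$ of its limit, and $\sigma_n/(\sigma_n+h_n)$ is within $1/j$ of its limit. Theorem 5.1, applied along $(n_j)$, gives the assertion. □

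COROLLARY 5.3. *Let Assumptions 2.1 and 2.2 hold.*

(i) *If $n^{1/3}\sigma_n\to c\in[0,\infty)$, let $\lambda\ge0$ solve $\lambda^3(1+\lambda)^2=a^2c^3/\varphi$. Then*
$$n^{1/3}(\hat f_n-f_0)(x_0)\xrightarrow{d}(a\varphi)^{1/3}(1+\lambda)^{2/3}u_\lambda(0).$$
*For $c=0$ the limit is $(4a\varphi)^{1/3}\mathbb Z$.*

(ii) *If $n^{1/3}\sigma_n\to\infty$, then*
$$(n/\sigma_n^2)^{1/5}(\hat f_n-f_0)(x_0)\xrightarrow{d}-(a^3\varphi/24^3)^{1/5}H'''(0).$$

(iii) *If $n^{1/8}\sigma_n\to c\in[0,\infty)$, then, with $\xi$ independent of $H$,*
$$\sqrt n(\hat F_n-F_0)(x_0)\xrightarrow{d}\xi-(a\varphi^2c^4/24)^{1/5}H''(0).$$
*For $c=0$, moreover, $\sqrt n(\hat F_n-\mathbb F_n)(x_0)\to0$ in probability, where $\mathbb F_n$ is the empirical distribution function of the $X_i$'s.*

(iv) *If $n^{1/8}\sigma_n\to\infty$, then*
$$(n/\sigma_n^2)^{2/5}(\hat F_n-F_0)(x_0)\xrightarrow{d}-(a\varphi^2/24)^{1/5}H''(0).$$

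PROOF. With $\lambda_n=\sigma/h$, (2) reads $na^2h^3=\varphi(1+\lambda_n)^2$, or equivalently $na^2\sigma^3=\varphi\lambda_n^3(1+\lambda_n)^2$. If $\lambda_n\to\infty$, then $h\sim(\varphi\sigma^2/(a^2n))^{1/5}$. Also $\sigma A(h)=h^2\lambda_n/(1+\lambda_n)$. Insert these relations in (9) and (10), and use Proposition 5.2.

For $c=0$ in (iii), we have $h^2=o(n^{-1/2})$, and we pass to subsequences along which $\lambda_n$ converges. Finally, $(\mathbb F_n-\mathbb G_n)(x_0)$ has mean $(F_0-G_0)(x_0)=o(1)$ and variance $o(1/n)$. This gives the comparison with $\mathbb F_n$. □

REMARK 5.4. The constants in (ii) and (iv) are those of Theorem 6.1 of Jongbloed and van der Meulen (2009) for the least squares estimator, with their $k(0)$ replaced by $1/\sigma_n$ and their $g_0(x_0)$ by $\varphi$. In these regimes only the height of the noise density at zero matters. For $0<\lambda<\infty$ the whole kernel enters the limit problem, and we have no closed form for the resulting law.

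## APPENDIX

Throughout the Appendix we fix a regular sequence of samples.

**Rescaling the optimality conditions.** We express the errors in $\hat f$, $\hat g$ and $\hat D$ as a single length,
$$\mathcal E(x)=\max\Big\{\frac{|\hat f-f_0|(x)}a,\ A^{-1}\Big(\frac{|\hat g-g_0|(x)}a\Big),\ A^{-1}\Big(\sqrt{\varphi\hat D(x)/a}\Big)\Big\}.$$
Since $A(\ell)\ge\ell/2$ for $\ell\ge\sigma$, Theorem 3.2 gives $\mathcal E\le C\gamma$ on $I$. We compare $\mathcal E$ with the barrier
$$b(x)=h^{15/16}|x-x_0|^{1/16}+he^{|x-x_0|/r}.$$
It satisfies
$$b(x)\le3b(y)+h^{15/16}|x-y|^{1/16}\qquad\text{for }|x-y|\le r. \tag{11}$$

A sequence of centers and scales $(y,\ell)=(y_n,\ell_n)$ is called *admissible* if, for some $C$,
$$b(y)\le\ell\le C\gamma,\qquad \mathcal E(x)\le C\ell(1+|x-y|/\ell)^{1/16}\quad\text{for }|x-y|\le r. \tag{12}$$
The first condition implies $\ell\ge h$ and $|y-x_0|/h\le(\ell/h)^{16}$. It also implies $|y-x_0|<\delta$, because $he^{\delta/r}=hn\to\infty$. Note that $r/\ell\to\infty$.

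For $x=y+\ell t$, define
$$u_n(t)=\frac{(\hat f-f_0)(x)}{a\ell},\qquad w_n(t)=\frac{(\hat g-g_0)(x)}{aA(\ell)},\qquad D_n(t)=\frac{\varphi\hat D(x)}{aA(\ell)^2},$$
$$W_n(t)=\frac{(\mathbb G_n-G_0)((y,x])}{a\ell A(\ell)},\qquad N_n(t)=\frac{\varphi\,\nu((y,x])}{a\ell A(\ell)},$$
with the usual sign convention for $x<y$. Put $\lambda_n=\sigma/\ell$ and $\alpha_n=\lambda_n/(1+\lambda_n)$. Since $\ell/A(\ell)=1+\lambda_n$, the definitions and (4) give the exact identities
$$w_n=T_{\lambda_n}u_n,\qquad u_n=S_{\lambda_n}w_n, \tag{13}$$
$$D_n=c_n'-T_{\lambda_n}^*N_n,\qquad S_{\lambda_n}^*D_n=c_n-N_n, \tag{14}$$
$$dN_n=\frac{\varphi}{\hat g(y+\ell t)}\,(dW_n-w_n\,dt). \tag{15}$$
Here $c_n$ and $c_n'$ are constants, and (14) holds where $x>0$.

For $|x-y|\le r$, lags exceeding $L$ on the original scale contribute negligibly to the convolutions in (13) and (14). Indeed, $\hat f$ and $f_0$ are densities, $\hat g$ and $g_0$ are at most $1/\sigma$, $\hat D(x)\le x$, and (8) holds. The normalizing factors are bounded by powers of $n$.

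LEMMA A.1. *Let $(y,\ell)$ be admissible. Then $c_n=O(1)$, and for $|t|\le r/(2\ell)$,*
$$|u_n(t)|+|w_n(t)|+D_n(t)+|N_n(t)|\le C(1+|t|)^{1/4}, \tag{16}$$
$$\operatorname{osc}_{[t,t+1]}W_n\le C(h/\ell)^{1/2}(1+|t|)^{1/32}, \tag{17}$$
$$(1-\alpha_n)\big(|\rho_{\lambda_n}*w_n(t)|+|\check\rho_{\lambda_n}*D_n(t)|\big)\le C(1+\lambda_n)^{-3/4}(1+|t|)^{1/4}. \tag{18}$$

PROOF. By (1) and (12), the bounds on $u_n$, $w_n$ and $D_n$ hold for $|t|\le r/\ell$. Together with Lemma 2.3 and the truncation of lags at $L$, they give (18), even for $|t|\le r/(2\ell)+1$.

The interval $[y+\ell t,y+\ell(t+1)]$ meets at most $3\ell/h$ of the cells of Section 3. Their indices satisfy $|j|\le(\ell/h)^{16}(3+|t|)$. Hence the oscillation in (17) is at most
$$C\,\frac\ell h\,\Big(\frac\ell h\Big)^{1/2}(1+|t|)^{1/32}\,\frac{hA(h)}{\ell A(\ell)}.$$
The last factor is at most $(h/\ell)^2$ by (1). This proves (17).

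By Theorem 3.2, the supremum and the total variation of $\varphi/\hat g-1$ on $[y-r,y+r]$ are $O(\delta)$. So (15), (17) and integration by parts bound the oscillation of $N_n$ on $[t,t+1]$ by $C(1+|t|)^{1/4}$. Integrating the second identity in (14) over $[t,t+1]$, and using (18), gives
$$\Big|\int_t^{t+1}N_n-c_n\Big|\le C(1+|t|)^{1/4}.$$
Since $N_n(0)=0$, taking $t=0$ shows that $c_n=O(1)$. The bound on $N_n$ follows. □

**Passing to the limit.**

LEMMA A.2. *Let $(y,\ell)$ be admissible. Suppose that $\lambda_n\to\lambda\in[0,\infty]$, and that $W_n$ converges locally uniformly to a continuous function $W$. Then there are a subsequence and a solution $(u,w,D)$ of $P(\lambda,W)$ such that $D_n\to D$ locally uniformly, and $u_n\to u$ and $w_n\to w$ at every continuity point of $u$.*

PROOF. The function $\{\hat f(y+\ell t)-f_0(y)\}/(a\ell)$ is decreasing. It equals $u_n(t)-t+o(1)$ locally uniformly, since $y\to x_0$ and $f_0'$ is continuous. By (16) and Helly's theorem, a subsequence of $u_n$ converges to a left-continuous function $u$ at its continuity points. The jump measures $\mu_n=-d\hat f(y+\ell\,\cdot)/(a\ell)$ converge vaguely to $\mu=dt-du\ge0$. We may also assume that $c_n$ converges to some $c$.

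Suppose $\lambda>0$, so that $\alpha_n$ stays away from zero. By Lemma A.1, the second identities in (13) and (14) bound $w_n'$ and $D_n'$ on compact sets. Along a further subsequence, $w_n$ and $D_n$ therefore converge locally uniformly, to $w$ and $D$ say. By (15) and the bound on $\varphi/\hat g-1$,
$$N_n(t)\to W(t)-\int_0^tw\qquad\text{locally uniformly.} \tag{19}$$
The convolution terms in $S_{\lambda_n}w_n$ and $S^*_{\lambda_n}D_n$ converge by dominated convergence if $\lambda<\infty$. They tend to zero by (18) if $\lambda=\infty$. Thus $u=S_\lambda w$ and $S_\lambda^*D=c-W+\int_0^tw$, which is (5).

Suppose $\lambda=0$. The first identity in (13) and dominated convergence give $w_n(t)\to u(t)=:w(t)$ at continuity points of $u$. So (19) holds again. By (14) and (16), $D_n-c_n'\to-W+\int_0^tw$ locally uniformly. Since $D_n(0)$ is bounded, $c_n'$ converges along a further subsequence. This again gives (5).

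In both cases the growth bounds follow from (16), and $D\ge0$. By (3), $\int\chi D_n\,d\mu_n=0$ for every continuous $\chi$ with compact support. Letting $n\to\infty$ gives (6). □

**Rate result for the estimator.**

LEMMA A.3. *The choice $(y,\ell)=(x_0,h)$ is admissible.*

PROOF. Put $M_n=\sup_I(\mathcal E-b)$. Since $b(x_0)=h\le\gamma$, it suffices by (11) to prove that $M_n\le Ch$.

Suppose instead that $M_n/h\to\infty$ along a subsequence. Choose $y\in I$ with $\mathcal E(y)-b(y)\ge M_n/2$, and put $\ell=\mathcal E(y)$. Then $b(y)\le\ell\le C\gamma$ and $M_n\le2\ell$. In particular, $\ell/h\to\infty$ and $|y-x_0|<\delta$. For $|x-y|\le r$, (11) gives
$$\mathcal E(x)\le M_n+b(x)\le5\ell+\ell^{15/16}|x-y|^{1/16}.$$
So $(y,\ell)$ is admissible. By (17), $W_n\to0$ locally uniformly.

Pass to a subsequence along which $\sigma/\ell$ converges to some $\lambda\in[0,\infty]$. By Lemma A.2, a further subsequence of $(u_n,w_n,D_n)$ converges to a solution of $P(\lambda,0)$. By Theorem 2.5 this solution is zero. Hence $u_n(0)$, $w_n(0)$ and $D_n(0)$ all tend to zero. But $\mathcal E(y)=\ell$ means that
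$$\max\{|u_n(0)|,|w_n(0)|,D_n(0)\}=1,$$
a contradiction. □

## REFERENCES

Benjrada, M. E., Durot, C. and Lando, T. (2026). Inference for concave distribution functions under measurement error. arXiv:2601.04906.

Delaigle, A. (2008). An alternative view of the deconvolution problem. *Statist. Sinica* **18** 1025–1045.

Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

Fan, J. (1992). Deconvolution with supersmooth distributions. *Canad. J. Statist.* **20** 155–169.

Gidas, B. and Spruck, J. (1981). A priori bounds for positive solutions of nonlinear elliptic equations. *Comm. Partial Differential Equations* **6** 883–901.

Grenander, U. (1956). On the theory of mortality measurement. II. *Skand. Aktuarietidskr.* **39** 125–153.

Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). *Volterra Integral and Functional Equations*. Cambridge Univ. Press.

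Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001a). A canonical process for estimation of convex functions: The "invelope" of integrated Brownian motion $+t^4$. *Ann. Statist.* **29** 1620–1652.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001b). Estimation of a convex function: Characterizations and asymptotic theory. *Ann. Statist.* **29** 1653–1698.

Gugushvili, S. and van Es, B. (2008). Asymptotic normality of the deconvolution kernel density estimator under the vanishing error variance. arXiv:0807.3540.

Jongbloed, G. and van der Meulen, F. H. (2009). Estimating a concave distribution function from data corrupted with additive noise. *Ann. Statist.* **37** 782–815.

Kieffer, D. and Rohde, A. (2025). The weak-feature-impact phase transition of the NPMLE in monotone binary regression. arXiv:2504.09564.

Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.

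Simon, L. (1997). Schauder estimates by scaling. *Calc. Var. Partial Differential Equations* **5** 391–407.

Tang, R., Banerjee, M. and Kosorok, M. R. (2012). Likelihood based inference for current status data on a grid: A boundary phenomenon and an adaptive inference procedure. *Ann. Statist.* **40** 45–72.

van Es, B., Jongbloed, G. and van Zuijlen, M. (1998). Isotonic inverse estimators for nonparametric deconvolution. *Ann. Statist.* **26** 2395–2406.

Xiong, Y., Ju, N. P. and Rao, V. (2026). Statistical properties of nonparametric MLE under Laplace noise. arXiv:2608.25997.
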